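# A geometric obstruction for heavy ball flows with low-rank momentum on rank-one tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected heavy ball flow of Schotthöfer, Klein and Kusch makes the projected gradient arbitrarily small along every bounded global solution, but it stores a full-rank momentum. The standard low-rank alternative keeps the momentum in the tangent space. We show that this change can destroy the guarantee. For rank-one tensors of any order $d\ge3$ and all sufficiently large mode sizes, we construct a positive-measure set of least-squares problems on which the continuous-time flow with tangent momentum fails for every positive friction. From a positive-measure set of initial weights and momenta, it converges to a non-stationary point while the projected gradient stays bounded away from zero. The order is sharp: for rank-one matrices and smooth losses with bounded sublevel sets, the guarantee holds from almost every initial state. The construction combines a rescaling that removes the friction, a controllability argument, and KAM theory.

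## 1 Introduction

Factorizing the weights of a neural network reduces the memory needed to train it. Matrix layers and adapters are commonly written as products of thin matrices [2], and convolution kernels in Tucker format [4]. Dynamical low-rank training [3, 4] builds on dynamical low-rank approximation [5] and projects the training dynamics onto the manifold of weights of fixed rank.

Schotthöfer, Klein and Kusch [1] added momentum to this approach. Their starting point is a projected heavy ball flow, and their Theorem 1 uses its energy to argue that the projected gradient vanishes in the limit. They also extend their method to Tucker tensors. As they point out, the momentum of this flow does not remain of low rank, so their algorithms keep only a compressed momentum.

It is natural to try to improve their theorem to a flow whose momentum has low rank. The canonical candidate keeps the momentum in the tangent space and projects it whenever that space moves. Several recent low-rank optimizers store their momentum in this way [6, 7, 8]. The resulting flow is the Riemannian heavy ball flow, and it satisfies the same energy identity as the flow of [1].

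We determine when this improvement is possible at rank one, for continuous time.

- For every order $d\ge3$ and all sufficiently large mode sizes, it is impossible, even after discarding null sets of problems and of initial states (Theorem 1). The failure occurs for the loss $\frac12\|W-A\|^2$ at every positive friction. The weights spiral into the non-stationary point $0$, and the projected gradient never becomes small.
- These initial states have nonzero momentum. After a local, nonconvex change of the loss, the same failure occurs from rest (Corollary 2).
- For $d=2$ and smooth losses with bounded sublevel sets, the projected gradient becomes arbitrarily small from almost every initial state (Theorem 3).

This failure differs from the known ones. Levin, Kileel and Boumal [9] exhibit *apocalypses*, in which the stationarity measure tends to zero although the limit is not stationary. They also describe the converse event, in which the limit is stationary although the measure stays large. Gao, Peng and Yuan study apocalypses for Tucker tensors and design methods that avoid them [10, 11]. Hou, Li and Zhang prove escape from certain spurious limits for positive semidefinite matrices [12]. In our example, both the measure and the limit fail. We know of no earlier positive-measure example of this for a damped heavy ball flow on a low-rank manifold.

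The tools have established sources. Stabilization by an oscillating saddle is the principle of the Paul trap [13]. Our control argument uses Lie saturation [14], and controlling many oscillators through a few of them appears in [15]. Rifford and Ruggiero [16] use control theory to move the Floquet multipliers of a periodic orbit. Treating frequencies as parameters is standard in KAM theory [18], and perturbations that decay in time are studied in [19, 20]. The difficulty specific to our setting is that the potential must be multilinear and independent of time. The orbit therefore has to generate the oscillations that stabilize it.

Section 2 introduces the flows and states the results. Section 3 removes the friction, and Section 4 constructs the tensor. The proofs are collected in Appendix B.

## 2 Low-rank training with tangent momentum

Let $\mathcal M$ be the manifold of nonzero rank-one tensors in $(\mathbb R^n)^{\otimes d}$, that is, of Tucker rank $(1,\dots,1)$. Its dimension is $N=1+d(n-1)$. We write $P(W)$ for the orthogonal projector onto $T_W\mathcal M$ and $\|\cdot\|$ for the Frobenius norm. The loss $\mathcal L$ is $C^\infty$ on the whole tensor space, and $\gamma>0$ is the friction.

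The flow of [1, Eq. (7)] is
$$\dot W=P(W)\mathcal V,\qquad \dot{\mathcal V}+\gamma\mathcal V=-P(W)\nabla\mathcal L(W).\tag{1}$$
Its energy $E=\frac12\|\mathcal V\|^2+\mathcal L(W)-\mathcal L(0)$ satisfies $\dot E=-\gamma\|\mathcal V\|^2$. Along a bounded global solution, $\|\mathcal V\|^2$ is therefore integrable, and
$$\tfrac{d}{dt}\langle\nabla\mathcal L,\mathcal V\rangle=-\|P\nabla\mathcal L\|^2+O(\|\mathcal V\|).$$
Averaging in time gives, for every order $d$, the following weak form of [1, Theorem 1]:
$$\liminf_{t\to\infty}\|P(W(t))\nabla\mathcal L(W(t))\|=0.\tag{2}$$

The momentum in (1) has $n^d$ entries. Keeping it tangent reduces this number to $N$ and gives
$$\dot W=\mathcal V\in T_W\mathcal M,\qquad P(W)\big(\dot{\mathcal V}+\gamma\mathcal V+\nabla\mathcal L(W)\big)=0.\tag{3}$$
Again $\dot E=-\gamma\|\mathcal V\|^2$. We measure sets of states by the Liouville volume on $T\mathcal M$, which the time-$t$ flow of (3) multiplies by $e^{-\gamma Nt}$.

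**Theorem 1 (Failure for tensors).** *For every $d\ge3$ there is an $n_0$ such that, for every $n\ge n_0$, there is a set $\mathcal G\subset(\mathbb R^n)^{\otimes d}\setminus\{0\}$ of positive Lebesgue measure with the following property. Let $\mathcal L$ be any smooth loss with $\nabla\mathcal L(0)\in\mathcal G$, and let $\gamma>0$. Then there are a constant $C$ and a positive-measure set of initial states whose solutions of (3) exist for all $t\ge0$ and satisfy*
$$C^{-1}\le e^{2\gamma t/3}\|W(t)\|\le C,\qquad C^{-1}\le e^{\gamma t/3}\|\mathcal V(t)\|\le C,$$
$$\|P(W(t))\nabla\mathcal L(W(t))\|\ge1.$$

The theorem applies to $\frac12\|W-A\|^2$ whenever $-A\in\mathcal G$. The limit $0$ is not stationary: rank-one tensors span the whole space, so one of them is a strict descent direction at $0$.

**Corollary 2 (Failure from rest).** *Let $\mathcal L$ and $\gamma$ be as in Theorem 1. There is a smooth loss $\widetilde{\mathcal L}$, equal to $\mathcal L$ outside a closed ball not containing $0$, with the following property. For a positive-measure set of $W(0)\in\mathcal M$, the solution of (3) for $\widetilde{\mathcal L}$ with $\mathcal V(0)=0$ is global, tends to $0$, and has $\liminf_{t\to\infty}\|P\nabla\widetilde{\mathcal L}\|\ge1$.*

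**Theorem 3 (No such failure for matrices).** *Let $d=2$, $n\ge2$ and $\gamma>0$, and let $\mathcal L$ be smooth with bounded sublevel sets. For almost every initial state, the solution of (3) exists for all $t\ge0$ and satisfies (2).*

## 3 A frictionless limit

Near $0$, friction can be traded for a change of scale. For $\tau_0>0$, set
$$\tau=\tau_0e^{\gamma t/3},\qquad \sigma=\frac{9}{\gamma^2\tau^2},\qquad W(t)=\sigma X(\tau).$$
Primes denote derivatives in $\tau$. Since $\frac d{dt}=\frac\gamma3\tau\frac d{d\tau}$, we obtain
$$\dot W=\sqrt\sigma\,(X'-2X/\tau),\qquad \ddot W+\gamma\dot W=X''-2X/\tau^2.\tag{4}$$
The manifold is a cone, so $P(W)=P(X)$. With $G=\nabla\mathcal L(0)$, the flow (3) becomes
$$P(X)\big(X''+G+\nabla R_\tau(X)\big)=0,\tag{5}$$
where
$$R_\tau(X)=\frac{\mathcal L(\sigma X)-\mathcal L(0)}{\sigma}-\langle G,X\rangle-\frac{\|X\|^2}{\tau^2}.$$
On bounded sets, $R_\tau=O(\tau^{-2})$ in the $C^1$ norm. Thus (5) is a decaying Hamiltonian perturbation of
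$$P(X)(X''+G)=0.\tag{6}$$
For the least-squares loss and $\gamma^2=9/2$, the perturbation vanishes identically.

Write $X=s\,u_1\otimes\dots\otimes u_d$ with $s>0$ and unit vectors $u_k$. These variables form a finite cover of $\mathcal M$, on which we work from now on. Identify $G$ with the multilinear form $g(u_1,\dots,u_d)=\langle G,u_1\otimes\dots\otimes u_d\rangle$. Then (6) has the Lagrangian
$$\tfrac12s'^2+\tfrac12s^2\sum_k|u_k'|^2-s\,g(u_1,\dots,u_d).\tag{7}$$

We seek a periodic orbit with $g>0$, on which the centrifugal force balances the pull toward $0$. If this orbit is surrounded by a positive-measure family of invariant tori, then (4) will turn nearby motions into shrinking spirals.

## 4 A linearly stable periodic orbit

Fix $d\ge3$, an integer $M\ge2$ to be chosen later, and $n\ge4M+3$. In each mode we use coordinates
$$(x_0,x_1,\dots,x_M,z)\in\mathbb R\times\mathbb C^M\times\mathbb R^{n-2M-1}.$$
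The entries of $z$ are called *auxiliary*. A superscript $(k)$ indicates the mode, counted modulo $d$. A form written in only three modes is extended to a $d$-linear form by multiplying it with $x_0$ of every other mode. The tensor $G$ will be the sum of three parts.

### The orbit

For small $\varepsilon>0$, define positive numbers $r_j$ by $r_0=r_1$, by $r_j=\varepsilon^{j-1}r_1$ for $j\ge1$, and by $\sum_{j=0}^M r_j^2=1$. We prescribe
$$s=1,\qquad u_1=\dots=u_d=u(\tau):=(r_0,r_1e^{i\tau},\dots,r_Me^{iM\tau},0).\tag{8}$$
By (7), this is a solution provided that, along it,
$$\nabla_{u_k}g=-u''+\lambda_\varepsilon u\quad\text{for all }k,\qquad \lambda_\varepsilon=(d-1)|u'|^2.\tag{9}$$
Indeed, (9) is the equation for $u_k$. Its inner product with $u$ gives $g=d|u'|^2$, which is the equation for $s$. Since $|u'|^2\ge1-r_0^2\ge\frac12$, we have $g\ge\frac32$ on the orbit.

The first part of $G$ is the symmetric tensor associated with the polynomial
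$$f(x)=c_0x_0^d+c_1x_0^{d-2}|x_1|^2+\sum_{j=2}^Mc_jx_0^{d-3}\operatorname{Re}(\bar x_jx_{j-1}x_1).$$
This polynomial is invariant under conjugation and under $x_j\mapsto e^{ij\tau}x_j$. It therefore suffices to check the real components of (9) at $\tau=0$. Let $m_j$ be the value of the $j$-th term of $f$ on the orbit, and put $m_{M+1}=0$. Since $\nabla_{u_k}g=\nabla f/d$, condition (9) reads
$$\begin{aligned}
m_j+m_{j+1}&=d(j^2+\lambda_\varepsilon)r_j^2\qquad(2\le j\le M),\\
2m_1+2m_2+\textstyle\sum_{j\ge3}m_j&=d(1+\lambda_\varepsilon)r_1^2,\\
d\,m_0+(d-2)m_1+(d-3)\textstyle\sum_{j\ge2}m_j&=d\lambda_\varepsilon r_0^2.
\end{aligned}$$
This triangular system determines the $c_j$. For $j\ge2$ it gives $m_j=O(r_j^2)$, and hence $c_j=O(r_j/r_{j-1})=O(\varepsilon)$. As $\varepsilon\to0$, the coefficients $c_0,c_1$ tend to limits that depend only on $d$.

### The sensors

The second part couples deviations from the orbit to auxiliary coordinates. For each $k$, the following complex-valued bilinear forms vanish on (8):
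$$x_1^{(k)}\bar x_1^{(l)}-x_0^{(k)}x_0^{(l)}\qquad(l=k+1,\ k+2),\tag{10}$$
$$x_j^{(k)}x_0^{(k+1)}-\varepsilon\,x_{j-1}^{(k)}x_1^{(k+1)}\qquad(2\le j\le M).\tag{11}$$
Let $\beta$ be the real or imaginary part of one of them. It involves two of the modes $k,k+1,k+2$. Reserve a fresh auxiliary coordinate $z$ in the third, and add $z\beta$ to $g$. In total this uses $2M+2$ auxiliary coordinates in each mode.

We divide the auxiliary coordinates into groups. Those attached to (10) form one group. For each $j$, those attached to (11) form one group. The unused ones are divided into groups of $d$, with one coordinate from each mode.

### The controls

The third part couples auxiliary coordinates within a group. Let $z_i,z_j$ belong to the same group and to different modes, and let $w_{ij}$ be a real trigonometric polynomial of degree at most $M$. Choose a third mode. Since $r_0,\dots,r_M$ are positive, there is a linear functional $\Lambda$ on that mode such that the coefficient of $z_iz_j$ in the extended form $z_iz_j\Lambda$ equals $w_{ij}(\tau)$ along (8). We add this form to $g$.

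Denote the resulting tensor by $G_\varepsilon(w)$. It is affine in $w=(w_{ij})$. Every sensor or control term contains two factors that vanish on (8), so (8) remains a solution, with energy independent of $w$.

Call a real symplectic matrix of size $2k$ *elliptic* if its eigenvalues are $e^{\pm i\vartheta_j}$ with $0<\vartheta_1<\dots<\vartheta_k<\pi$. These matrices form an open subset of the symplectic group, on which the map to the *angles* $(\vartheta_j)$ is a submersion. Proposition 5 shows that suitable controls make the linearized Poincaré map of (8) elliptic and move all its angles independently. The second property replaces the twist condition of KAM theory.

## 5 Conclusion

At rank one, the flow (3) retains the guarantee (2) almost surely for matrices, and loses it for sufficiently large tensors of every higher order. The energy identity alone therefore cannot extend the convergence argument of [1] to tangent momentum.

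The construction does not quantify $n_0$ or the measure of the trapped set. We make no claim about higher ranks or about discretizations with a fixed step size. In particular, we make none about Algorithms 1 and 2 of [1], which keep momentum only in the core.

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $N$, $P(W)$ | Rank-one manifold, its dimension, tangent projector |
| $W,\mathcal V,t$ | Weight, momentum, time |
| $X,\tau$ | Rescaled weight and time |
| $G,g$ | Gradient at zero and its multilinear form |
| $\{\cdot,\cdot\}$ | Poisson bracket, with $\{z_i,p_i\}=1$ |
| $e^{tF}$ | Time-$t$ flow of a quadratic Hamiltonian $F$ |
| $\mathrm{Sp}$, $\mathfrak{sp}$ | Real symplectic group and its Lie algebra |

## B Analysis

### B.1 Control of the linearized flow

A *cell* consists of a symplectic vector space $Y$, possibly zero, a quadratic Hamiltonian $h$ on $Y$, linear functions $\ell_1,\dots,\ell_m$ on $Y$, and additional canonical pairs $(z_i,p_i)$, $1\le i\le m$. Each pair is assigned to a mode. For a fixed $\lambda\ge0$, the Hamiltonian of the cell is
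$$H_w=h+\sum_i\Big(\tfrac12p_i^2-\tfrac\lambda2z_i^2+z_i\ell_i\Big)+\sum w_{ij}(\tau)z_iz_j,\tag{12}$$
where the last sum runs over pairs in different modes. The cell is *observable* if zero is the only trajectory of $h$ on which all $\ell_i$ vanish identically.

**Lemma 4 (Control of a cell).** *Consider an observable cell in which at least three modes occur. For every sufficiently large $M$, there is a nonempty open set of trigonometric controls $w$ of degree at most $M$ on which the time-$2\pi$ propagator of (12) is elliptic and the map from $w$ to its angles is a submersion.*

*Proof.* Let $\mathcal R_T\subset\mathrm{Sp}$ consist of all limits of propagators of piecewise constant controls whose durations tend to $T$. Then $\mathcal R_T\mathcal R_{T'}\subset\mathcal R_{T+T'}$, and the set $\{(T,S):S\in\mathcal R_T\}$ is closed. Put
$$\mathfrak c=\{F:e^{tF}\in\mathcal R_0\text{ for all }t\ge0\},\qquad\mathfrak e=\mathfrak c\cap(-\mathfrak c).$$
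By the Lie product formula, $\mathfrak c$ is a convex cone. The space $\mathfrak e$ is the Lie algebra of the closed group $\mathcal R_0\cap\mathcal R_0^{-1}$.

Call a quadratic Hamiltonian $H$ *admissible* if $e^{tH}\in\mathcal R_t$ for all $t\ge0$. Every $H_w$ with constant $w$ is admissible. The product formula, conjugation and closedness give three rules.

1. If $H$ is admissible and $F\in\mathfrak c$, then $H+F$ is admissible.
2. If $H$ is admissible and $S,S^{-1}\in\mathcal R_0$, then $H\circ S$ is admissible.
3. If $H^{(k)}$ are admissible, $t_k\downarrow0$ and $t_kH^{(k)}\to F$, then $F\in\mathfrak c$.

*Step 1: one canonical pair is fully controlled.* Rule 3 puts every controlled product $z_iz_j$ in $\mathfrak e$. Number the coordinates so that $z_1,z_2,z_3$ lie in three different modes. As $c\to\infty$,
$$c^{-2}H_0\circ e^{cz_1z_2}\longrightarrow\tfrac12(z_1^2+z_2^2),$$
so this limit lies in $\mathfrak c$. Set $a=(z_1+z_2)/\sqrt2$ and $b=(p_1+p_2)/\sqrt2$. Adding $z_1z_2$ gives $a^2\in\mathfrak c$. By Rule 1, for every $\nu\ge0$ the Hamiltonian
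$$H_0+\tfrac12(\lambda+\nu^2)a^2=\tfrac12b^2+\tfrac12\nu^2a^2+a\ell+H^\perp\tag{13}$$
is admissible. Here $\ell$ and $H^\perp$ depend only on the variables $y$ of the symplectic complement of $(a,b)$. The equations of (13) are
$$a'=b,\qquad b'=-\nu^2a-\ell(y),\qquad y'=O(|a|+|y|).$$

Fix $c\in\mathbb R$ and run (13) for the time $T=2\pi/\nu+c/\nu^2$. By variation of constants, $a$ and $y$ stay bounded as $\nu\to\infty$, their final values tend to their initial values, and
$$b(T)=b(0)\cos\nu T-\nu a(0)\sin\nu T+O(T)\longrightarrow b(0)-c\,a(0).$$
Hence $a^2\in\mathfrak e$.

Next fix $c\ne0$. Apply the shear $b\mapsto b+(c-1)a/T$ and run (13) with $\nu=0$ for a short time $T$. In terms of the values $a_0,b_0$ before the shear, this gives
$$a=ca_0+Tb_0+O(T^2),\qquad b=b_0+(c-1)a_0/T+O(T).$$
Now apply $b\mapsto b-(c-1)a/(cT)$ and let $T\to0$. The limit is $(a,b,y)\mapsto(ca,b/c,y)$, so $ab\in\mathfrak e$. Composing $H_0$ with these maps as $c\to0$ gives $b^2\in\mathfrak c$, by Rules 2 and 3. The flow of $a^2+b^2\in\mathfrak c$ is periodic, so $a^2+b^2\in\mathfrak e$. Thus $a^2,ab,b^2\in\mathfrak e$.

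*Step 2: control propagates.* Let $\tilde a$ be a linear function with $\{\tilde a,b\}=1$ and $\tilde a^2,\tilde ab\in\mathfrak e$. We claim that, for every admissible $H$,
$$b\{\tilde a,H\}\in\mathfrak e,\qquad b\{b,H\}\in\mathfrak e.\tag{14}$$
Write $H=Q(\tilde a,b)+\tilde a\,k_1+b\,k_2+H^\perp$, where $k_1,k_2,H^\perp$ Poisson-commute with $\tilde a$ and $b$. By Rule 1, $H-Q$ is admissible. The group generated by $\mathfrak e$ contains $\mathrm{SL}_2(\mathbb R)$ acting on $(\tilde a,b)$. Compose $H-Q$ with $(\tilde a,b)\mapsto(c\tilde a,b/c)$, and let $c\to\pm\infty$ or $c\to0^\pm$. Rule 3 gives $\tilde ak_1,bk_2\in\mathfrak e$. The bracket of $\tilde ak_1$ with $b^2$ gives $bk_1\in\mathfrak e$, which proves (14).

Let $\mathcal Z$ be the space of linear functions $k$ with $bk\in\mathfrak e$. It contains $a$ and $b$. If $k,k'\in\mathcal Z$ commute with $a$ and $b$, then
$$ak=\tfrac12\{a^2,bk\}\in\mathfrak e,\qquad kk'=\{ak,bk'\}-\{k,k'\}ab\in\mathfrak e.$$
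So $\mathfrak e$ contains every product of two elements of $\mathcal Z$. Applying (14) with $\tilde a=a$ and $\tilde a=a+k$ shows that $\mathcal Z$ is invariant under $\{\cdot,H\}$ for every admissible $H$. In particular, it is invariant under brackets with $H_0$ and with each controlled $z_iz_j$.

The bracket of $b$ with $z_1z_3$ gives $z_3\in\mathcal Z$. Whenever $z_i\in\mathcal Z$, we also have $p_i=\{z_i,H_0\}\in\mathcal Z$, and then $z_j\in\mathcal Z$ for every $z_j$ in another mode. Hence all $z_i,p_i$ lie in $\mathcal Z$. So does $\ell_i=\lambda z_i-\{p_i,H_0\}$. For a linear function $k$ on $Y$, the difference $\{k,H_0\}-\{k,h\}$ is a combination of the $z_i$. Thus $\mathcal Z$ contains all iterated brackets of the $\ell_i$ with $h$. By observability these span $Y^*$. Therefore $\mathfrak e$ contains all quadratic forms, and $\mathcal R_0=\mathrm{Sp}$.

*Step 3: a regular control.* Let $\Phi(\tau)$ be the propagator of a control on $[0,T]$, and let $B_{ij}\in\mathfrak{sp}$ be the matrix of the Hamiltonian $z_iz_j$. The map $w\mapsto\Phi(T)$ is smooth on $L^1$. The image of its differential is $\Phi(T)\mathcal I$, where
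$$\mathcal I=\operatorname{span}\{\Phi(\tau)^{-1}B_{ij}\Phi(\tau):0\le\tau\le T,\ (i,j)\text{ controlled}\}.$$
Among piecewise constant controls of duration $T<1$, choose one that maximizes $\dim\mathcal I$. Short prolongations cannot enlarge $\mathcal I$. Since $\mathcal R_0=\mathrm{Sp}$, it follows that $\mathcal I$ contains every conjugate of $B_{12}$. As $\mathfrak{sp}$ is simple, $\mathcal I=\mathfrak{sp}$.

Choose $S$ so that $e^{(2\pi-T)H_0}S\Phi(T)$ is elliptic. Prolong the control by a short one that approximates $S$, and then by zero up to time $2\pi$. The resulting propagator is elliptic, and the differential is still onto. Both properties are open in $L^1$. Trigonometric polynomials are dense in $L^1$, so we may replace the control, and finitely many variations whose images span, by trigonometric polynomials. This proves the lemma. ∎

**Proposition 5 (Elliptic orbit).** *For every $d\ge3$ there is an $M$ such that the following holds for all $n\ge4M+3$. There are $\varepsilon>0$ and $w^*$ for which the linearized Poincaré map of (8) on its energy level, under $G_\varepsilon(w^*)$, is elliptic. The map from $w$ to its $N-1$ angles is a submersion at $w^*$.*

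*Proof.* Use the coordinates
$$u_k=\Big(\sqrt{1-|v_k|^2}\,(\sin\alpha_k,\ e^{i\psi_k}\cos\alpha_k),\ v_k\Big),$$
where $v_k$ collects $x_2,\dots,x_M$ and the auxiliary coordinates of mode $k$. In the quadratic Hamiltonian of the linearization along (8), the control terms contribute exactly $\sum w_{ij}(\tau)z_iz_j$. The rest does not depend on $w$. It converges uniformly as $\varepsilon\to0$, because the orbit and the first two parts of $G$ converge. We describe the limit.

The limiting orbit is $s=1$, $\alpha_k=\pi/4$, $\psi_k=\tau$, $v_k=0$. Without sensors and controls, the limiting Lagrangian is even in each real coordinate $v$ of each $v_k$. Its quadratic part in $v$ is
$$\tfrac12v'^2+\tfrac12\big(g-|u'|^2\big)v^2=\tfrac12v'^2+\tfrac\lambda2v^2,\qquad\lambda=\tfrac{d-1}2.$$
The remaining variables have the Lagrangian
$$\tfrac12s'^2+\tfrac12s^2\sum_k\big(\alpha_k'^2+\psi_k'^2\cos^2\alpha_k\big)-s\,g_0(\alpha,\psi),\tag{15}$$
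where $g_0$ is invariant under a common shift of the $\psi_k$. Its linearization has constant coefficients. Up to fixed positive factors, the limiting differentials of (10) and (11) are
$$-(\delta\alpha_k+\delta\alpha_l)+\tfrac i2(\delta\psi_k-\delta\psi_l)\qquad\text{and}\qquad\delta x_j^{(k)}.\tag{16}$$

The limiting linear system is invariant under a common shift of the $\delta\psi_k$, and it conserves the corresponding momentum. Set this momentum to zero and divide out the shift. This removes two Floquet multipliers equal to $1$. What remains is a direct sum of cells (12), one for each group of auxiliary coordinates. All $d$ modes occur in every cell, and there are three kinds of cells.

- A group of unused coordinates has $Y=0$.
- The group of (11) with index $j$ has the variables $\delta x_j^{(k)}$ and their momenta as $Y$. It is observable by (16), and its Hamiltonian does not depend on $j$.
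- The group of (10) has the reduced linearization of (15) as $(Y,h)$.

To check observability of the last cell, suppose that the first expressions in (16) vanish identically. Each triple $k,k+1,k+2$ then gives $\delta\alpha_k=0$, and all $\delta\psi_k$ equal one function $\psi$. The momentum conjugate to $\psi_k$ is $s^2\psi_k'\cos^2\alpha_k$, so the momentum constraint gives $2\delta s+\psi'=0$. The equation for $\alpha_k$ is
$$(s^2\alpha_k')'=-s^2\psi_k'^2\sin\alpha_k\cos\alpha_k-s\,\partial_{\alpha_k}g_0 .$$
On the orbit $\partial_{\alpha_k}g_0=-\frac12$, and linearization gives $\delta s+2\psi'=0$. Hence $\delta s=\psi'=0$, which is the zero solution in $Y$.

The three kinds of cells depend only on $d$. Choose $M\ge2$ so large that Lemma 4 applies to all three. The angle maps are open, so we can choose $w^*$ such that no two cells share an angle. The limiting monodromy then has $2N-2$ simple multipliers on the unit circle, whose angles depend submersively on $w$.

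As $\varepsilon\to0$, the true monodromy converges to the limiting one in $C^1$ as a function of $w$ near $w^*$. Simple unit eigenvalues of a symplectic matrix stay on the unit circle under small symplectic perturbations. Both properties therefore hold for small $\varepsilon>0$. The other two multipliers are the trivial ones of a periodic orbit of an autonomous Hamiltonian system. ∎

### B.2 Failure for tensors

We use the following form of the KAM theorem.

**KAM theorem (Pöschel [17]).** *Let $H^0$ be real analytic near the closure of a ball $\mathcal B\subset\mathbb R^m$, and let $\nabla H^0$ be a diffeomorphism there. Put $\Omega=\nabla H^0(\mathcal B)$. There is a finite $k$ such that every smooth Hamiltonian on $\mathcal B\times\mathbb T^m$ sufficiently $C^k$-close to $H^0$ has the following property. There are a $C^4$ diffeomorphism $(J,\Theta):\mathcal B\times\mathbb T^m\to\Omega\times\mathbb T^m$ and a compact set $\mathcal C\subset\Omega$ of positive measure such that every torus $\{J=J_0\}$ with $J_0\in\mathcal C$ is invariant.*

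*Proof of Theorem 1.* Take $n_0=4M+3$ and $G^*=G_\varepsilon(w^*)$ from Proposition 5.

*Step 1: frequencies as parameters.* By the implicit function theorem, the periodic orbit continues smoothly, on the same energy level, to all tensors $G$ near $G^*$. Let $2\pi/\omega_0$ be its period and $\vartheta_1,\dots,\vartheta_{N-1}$ its angles.

Floquet theory gives a periodic symplectic frame of the symplectic normal bundle in which the linearized flow is a product of uniform rotations. Their frequencies are $\omega_j=\pm\vartheta_j\omega_0/2\pi$, with locally constant signs. The isotropic neighbourhood theorem [21] extends this frame to symplectic coordinates $(\theta_0,I_0,\zeta_1,\dots,\zeta_{N-1})$ around the orbit, where $\theta_0\in\mathbb T$ and $\zeta_j\in\mathbb R^2$. Both constructions depend smoothly on $G$. Up to a constant, the Hamiltonian of (6) becomes
$$\omega_0I_0+\tfrac12\sum_{j\ge1}\omega_j|\zeta_j|^2+O\big(I_0^2+|I_0||\zeta|+|\zeta|^3\big).\tag{17}$$

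The map $G\mapsto\omega\in\mathbb R^N$ is a submersion at $G^*$. Indeed, varying $w$ fixes $\omega_0$ and moves the angles submersively. Replacing $G$ by $cG$ replaces the orbit by $c^{-1}X(c\tau)$, which has the same energy and angles and has frequency $c\omega_0$. We may therefore use $(\omega,\eta)$ as coordinates for $G$ near $G^*$, where $\eta$ denotes the remaining $n^d-N$ coordinates.

*Step 2: invariant tori.* Introduce symplectic polar coordinates $(I_j,\theta_j)$ with $I_j=|\zeta_j|^2/2$. Replace every action, including $I_0$, by $\rho^2I_j$, and divide the Hamiltonian by $\rho^2$. Near $I=(1,\dots,1)$, the expression (17) becomes $\langle\omega,I\rangle+O(\rho)$. The error bound holds in every $C^k$ norm, including derivatives in $(\omega,\eta)$.

Regard $(\omega,\eta)$ as further actions, conjugate to new angles $\varphi$ on which nothing depends, and add $\frac12|\eta|^2$ to the Hamiltonian. Then $(\omega,\eta)$ is conserved, and the equations for $(I,\theta)$ are unchanged. The extended Hamiltonian is $O(\rho)$-close to
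$$H^0(I,\omega,\eta)=\langle\omega,I\rangle+\tfrac12|\eta|^2,$$
whose gradient is a linear isomorphism. Fix a small ball $\mathcal B$ of actions around $I=(1,\dots,1)$, $G=G^*$. Then fix $\rho$ so small that the KAM theorem applies.

We obtain a compact invariant set $K=J^{-1}(\mathcal C)$ of positive measure. Let $\mathcal G$ be the set of $G$ whose slice $K_G$ has positive measure in the variables $(I,\theta,\varphi)$. By Fubini's theorem, $\mathcal G$ has positive measure.

Replace $\mathcal C$ by the closure of its density points before making these definitions. This does not change its measure. A differentiable function that vanishes on a set has zero differential at the density points of that set. The derivative of $J$ along the flow is a $C^3$ function that vanishes on $K$. Applying the preceding fact twice, and using continuity, shows that its first and second derivatives vanish on $K$ as well. Hence, for some $r>0$,
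$$|J'|\le C|J-J_0|^3\qquad\text{whenever }J_0\in\mathcal C,\ |J-J_0|\le r.$$
We take $r$ so small that $\mathcal N=\{\operatorname{dist}(J,\mathcal C)\le r\}$ is compact.

*Step 3: restoring the friction.* Let $G=\nabla\mathcal L(0)\in\mathcal G$ and $\gamma>0$. Add $\rho^{-2}R_\tau(X)$ to the extended Hamiltonian. The slice belonging to $G$ remains invariant, and on it $(I,\theta)$ solves (5). The flow on the slice preserves volume, because (5) is Hamiltonian and $\varphi'$ does not depend on $\varphi$. After increasing $C$, the last estimate becomes
$$|J'|\le C|J-J_0|^3+C\tau^{-2}.$$

Choose $\tau_0>\max(4C^3,2C/r)$. Start at any point of $K_G$ at a time $T>\tau_0$, and solve backward. If $|J(\tau')-J(T)|\le2C/\tau'$ for all $\tau'\in[\tau,T]$, where $\tau\ge\tau_0$, then
$$|J(\tau)-J(T)|\le\frac{4C^4}{\tau^2}+\frac C\tau<\frac{2C}\tau.$$
By continuity, the solution stays in $\mathcal N$ on all of $[\tau_0,T]$.

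Let $B_T$ be the compact set of points of the slice at time $\tau_0$ whose solutions stay in $\mathcal N$ until time $T$. It contains the backward image of $K_G$, so its volume is at least that of $K_G$. The sets $B_T$ decrease, and their intersection therefore has positive volume. Forgetting $\varphi$, we obtain a positive-measure set of initial states for (5) whose solutions stay near the periodic orbit forever.

On (8) we have $\|X\|=1$, $X'\ne0$ and $g\ge\frac32$. If $\mathcal B$ and $\rho$ were chosen small enough, then $\|X\|$ and $\|X'\|$ lie between positive constants along all these solutions, and $\langle G,X\rangle\ge\frac54\|X\|$. For sufficiently large $\tau_0$, the rescaling and (4) give the stated bounds on $W$ and $\mathcal V$, together with $\|\nabla\mathcal L(W)-G\|\le\frac14$. Since $W\in T_W\mathcal M$,
$$\|P(W)\nabla\mathcal L(W)\|\ge\frac{\langle\nabla\mathcal L(W),W\rangle}{\|W\|}\ge1.$$
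Finally, the map $(X,X')\mapsto(W,\mathcal V)$ at time $\tau_0$ is a diffeomorphism, so the initial states have positive measure. ∎

*Proof of Corollary 2.* Let $B$ be the set of initial states from Theorem 1. Choose $(W^*,\mathcal V^*)\in B$ such that each of its neighbourhoods meets $B$ in positive measure. Its trajectory visits $W^*$ for a last time. After moving $B$ forward by that time, we may assume that the trajectory never returns to $W^*$. Note that $\mathcal V^*\ne0$.

Write points near $W^*$ as $\exp_{W^*}(\delta q)$, and measure time in units of $\delta$. Add to the loss a smooth radial bump $\chi(|q-c|)$, extended smoothly off $\mathcal M$ within distance $O(\delta)$ of $W^*$. Choose $\chi$ to vanish on $[1,\infty)$, to have negative derivative on $(0,1)$, and to satisfy $\chi(0)>\frac12\|\mathcal V^*\|^2$. As $\delta\to0$, the equations converge in $C^1$ on compact sets to $\ddot q=-\nabla_q\chi(|q-c|)$.

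In this limit, a particle released from rest at $q_0$, with $0<|q_0-c|<1$, leaves the bump with velocity
$$\sqrt{2\chi(|q_0-c|)}\,\frac{q_0-c}{|q_0-c|}.$$
This is a local diffeomorphism in $q_0-c$. By translation invariance, the map from $(c,q_0)$ to the state at a fixed time after exit is also a local diffeomorphism. It takes the value $(0,\mathcal V^*)$ at a point for which the support of the bump lies in $\{\langle q,\mathcal V^*\rangle<0\}$. By the inverse function theorem, the same holds for small $\delta>0$.

The original trajectory from $(W^*,\mathcal V^*)$ stays in the opposite half-space for a time independent of $\delta$. Afterwards it keeps a positive distance from $W^*$. For small $\delta$ it therefore avoids the bump. By continuity and the uniform decay in Theorem 1, so do the trajectories from all sufficiently close states in $B$. These states have positive measure, and so does their preimage in the variables $(c,q_0)$. Fubini's theorem gives a centre $c$ with a positive-measure set of suitable $q_0$. ∎

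### B.3 The matrix case

*Proof of Theorem 3.* Write $W=suv^\top$ with $s>0$ and $|u|=|v|=1$. The energy bounds $W$ and $\mathcal V$, so a solution can end in finite time only by reaching $0$.

Consider initial states of bounded energy that reach $0$ before a fixed time. If this happens during $(k\delta,(k+1)\delta]$, then $s\le C\delta$ at time $k\delta$. Such initial states have volume $O(\delta^N)$. Summing over $k$ gives $O(\delta^{N-1})$, which tends to zero with $\delta$. Hence almost every solution is global.

*Step 1: a differential inequality.* Consider a global solution that violates (2). The energy is constant along the solution through any of its limit points in $T\mathcal M$. Such a limit point would be an equilibrium, which would imply (2). Hence $W\to0$ and $G=\nabla\mathcal L(0)\ne0$. Since $\|\mathcal V\|^2$ is integrable, $E$ decreases to $0$.

Multiplying all matrices by a fixed orthogonal matrix, we may assume that $G$ is symmetric positive semidefinite. Put
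$$g=u^\top Gv,\qquad D=u^\top Gu+v^\top Gv-(1+u^\top v)g,\qquad\Psi=s-\operatorname{tr}W.$$
Then $0\le\Psi\le2s$, and
$$D\ge u^\top Gu+v^\top Gv-2\max(g,0)\ge0.$$
Moreover $\|PG\|^2\le\|G\|(u^\top Gu+v^\top Gv)$. Since (2) fails, there is a $c_1>0$ such that, for all large $t$,
$$g\le c_1\quad\Longrightarrow\quad D\ge c_1.\tag{18}$$

The normal component of $\ddot W$ is $2s\dot u\dot v^\top$, and
$$\ddot s+\gamma\dot s=s(|\dot u|^2+|\dot v|^2)-u^\top\nabla\mathcal L\,v.$$
Using $D=\operatorname{tr}(PG)-g$, we obtain
$$\ddot\Psi+\gamma\dot\Psi=s|\dot u-\dot v|^2+D+O(s).$$
Let $S(t)=\sup_{t'\ge t}s(t')$. Integrate this identity against a smooth nonnegative cutoff that is supported in $[t-1,t+2]$ and equals $1$ on $[t,t+1]$. Integration by parts gives
$$\int_t^{t+1}D\,dt'\le C\,S(t-1).\tag{19}$$

*Step 2: the rate of collapse.* The definition of $E$ gives $\|\mathcal V\|^2\le2E+Cs$ and $sg\le E+Cs^2$. Suppose that $t$ is large and $s(t)>4E(t)/c_1$. On a following interval of length $c\sqrt{s(t)}$, with $c>0$ independent of $t$, the value of $s$ stays within a factor two of $s(t)$. On that interval $g\le c_1$. By (18) and (19), $\sqrt{s(t)}\le CS(t-1)$. Combining this with the opposite case, and using monotonicity of $E$ and $S$, we get
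$$S(t)\le CE(t)+CS(t-1)^2.\tag{20}$$

Set $\mu=2\gamma/3$, $Z=E+S$, and
$$F=E+\mu\langle W,\mathcal V\rangle+\tfrac{\gamma^2}3s^2.$$
Then $F=E+O(Z^{3/2})$. Since $W$ is tangent, (3) gives
$$\dot F=-\mu\big(\tfrac12\|\mathcal V\|^2+\langle W,\nabla\mathcal L\rangle\big)=-\mu F+O(Z^{3/2}).$$
Together with (20), this yields, for all large $t_0$ and all $t\ge t_0$,
$$Z(t)\le C|F(t_0)|e^{-\mu(t-t_0)}+C\int_{t_0}^te^{-\mu(t-t')}Z(t')^{3/2}\,dt'+CZ(t-1)^{3/2}.$$
The constant does not depend on $t_0$. Multiply by $e^{0.9\mu t}$ and take the supremum over a finite interval. Since $Z\to0$, the last two terms can be absorbed when $t_0$ is large. Thus $Z=O(e^{-0.9\mu t})$. Substituting this bound back gives $Z=O(e^{-\mu t})$. The solution therefore satisfies, for some integer $C_0$,
$$s\le C_0e^{-2\gamma t/3},\qquad\|\mathcal V\|\le C_0e^{-\gamma t/3},\qquad\int_t^{t+1}D\,dt'\to0.\tag{21}$$

*Step 3: volume.* Fix $C_0$, and let $B$ be the set of initial states whose solutions satisfy (21). Let $m(\eta)$ be the measure of $\{D\le\eta\}$ in the product of the two unit spheres. This product is connected. The function $D$ is analytic on it and is not identically zero, as $D(u,-u)=2u^\top Gu$. Hence $m(\eta)\to0$ as $\eta\downarrow0$.

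At time $t$, the states that satisfy the first two bounds in (21) and $D\le\eta$ have volume at most $Ce^{-\gamma Nt}m(\eta)$. The flow multiplies volume by $e^{-\gamma Nt}$. So, for every $t$, the part of $B$ with $D\le\eta$ at time $t$ has volume at most $Cm(\eta)$.

For each point of $B$, the fraction of $[t,t+1]$ on which $D\le\eta$ tends to one. Averaging over this interval and applying Fatou's lemma shows that $B$ has volume at most $Cm(\eta)$. Letting $\eta\downarrow0$ and taking the union over $C_0$ completes the proof. ∎
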